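\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ESS}{\operatorname{ESS}}

\title{Sharp Decorrelation Rates for Monomial Gamma Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang et al.\ (2016) placed Hamiltonian Monte Carlo and slice sampling in one family, indexed by a parameter $a$. For smooth univariate targets they proved that the one-step autocorrelation of the exact sampler vanishes as $a\to\infty$.
We prove this for every target $\pi\propto e^{-U}$, every dimension and every square-integrable observable, with an explicit bound.
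We then establish a dichotomy. Either the sampler has no spectral gap for any $a$, or the one-step autocovariance of each unit-variance observable $f$ is $\Cov(f,U)^2/a+O(a^{-2})$, uniformly in $f$.
An explicit condition on the level sets of $U$ decides which case occurs, and in the second case we find the leading term of every eigenvalue.
The effective sample size of an observable either tends to the full sample size or is zero for all $a$. The latter can happen under the hypotheses of the original theorem.
\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) \cite{duane,neal11} and slice sampling \cite{neal03} both use an auxiliary variable to sample from a density proportional to $e^{-U}$.
Zhang, Wang, Chen, Henao, Fan and Carin \cite{zhang} connected the two methods through the kinetic energy $|p|^{1/a}$.
Their \emph{monomial Gamma slice sampler} (MG-SS) is an idealized HMC at $a=1/2$ and the ordinary slice sampler at $a=1$.
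Their main theorem says that the one-step autocorrelation of the coordinate $x$ tends to zero as $a\to\infty$, provided the target is univariate and $U'''$ is bounded.
They obtained a rate for the potentials $U(x)=x^\omega/\theta$, and a limit for the effective sample size under a uniform ergodicity assumption.

Most of the related convergence theory concerns $a=1$.
Sufficient conditions for geometric and uniform ergodicity were given in \cite{rr,mt}.
Natarovskii, Rudolf and Sprungk \cite{nrs} bounded the spectral gap through the volumes of level sets. Their bound is $1/(D+1)$ for log-concave targets in dimension $D$, and their approach was developed further in \cite{rs,schar,hasen}.
For HMC, Betancourt \cite{betancourt} proposed the Bayesian fraction of missing information as a diagnostic of mixing across energy levels. Livingstone, Faulkner and Roberts \cite{lfr} studied how the kinetic energy affects the numerically integrated algorithm.

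The MG-SS can also be studied through the maximal correlation between a random variable and a noisy copy of it \cite{lwk,bdk}.
When both the variable and the noise are Gamma distributed with the same scale, the spectrum is classical \cite{dks}.
For Gaussian noise of variance $s$, Klartag and Ordentlich \cite{ko} bound the squared maximal correlation by $C/(C+s)$, where $C$ is the Poincar\'e constant of the variable.
Johnson and Barron \cite{jb} and Johnson \cite{johnson} combine Poincar\'e inequalities with Fisher information to control the nonlinear part of a conditional expectation for i.i.d.\ sums. We use a higher-order form of that idea.

To our knowledge, no earlier result gives the rate of decorrelation of the MG-SS for a general target, or says when decorrelation is uniform over observables. This paper answers both questions.
We first remove the assumptions on smoothness, dimension and observable from the theorem of \cite{zhang}.
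We then give a necessary and sufficient condition for a spectral gap at each $a\ge1$. A gap at a single value of $a$ turns out to force decorrelation at rate $1/a$, with an explicit constant, and to determine the leading term of each eigenvalue.
We also settle the limit of the effective sample size, give sharp bounds for log-concave targets, and treat Hamiltonian trajectories that are confined to one mode.

\section{Formulating the sampler through its energy}

\subsection{Revisiting the monomial Gamma slice sampler}

A \emph{target} is a density $\pi=e^{-U}/Z$ on $\R^D$, where $U:\R^D\to(-\infty,\infty]$ is measurable and $0<Z<\infty$.
For $a>0$, let $G_a$ have the Gamma density $\gamma_a(s)=s^{a-1}e^{-s}\mathbf 1_{s>0}/\Gamma(a)$. This is the law of the kinetic energy $|p|^{1/a}$ after the momentum is resampled.
The analytic MG-SS moves from $x_t$ to $x_{t+1}$ in two steps:
\begin{align}
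&\text{draw } H=U(x_t)+G_a \text{ with a fresh } G_a, \nonumber\\
&\text{draw } x_{t+1} \text{ from the density proportional to } (H-U(x))^{a-1}\mathbf 1_{U(x)<H}. \label{eq:step}
\end{align}
The slice variable of \cite{zhang} is $e^{-H}$.\footnote{The exponent $a-1$ is the one in Algorithm~1 of \cite{zhang}. The displayed slice conditionals in that paper have the misprint $1-a$.}

Throughout, $X$ and $X'$ are independent draws from $\pi$, independent of all Gamma variables. We write
\[
V=U(X),\qquad V'=U(X'),\qquad \sigma^2=\Var V,\qquad \delta f=f(X)-f(X').
\]
The total energy $H_a=V+G_a$ has density $m_a(h)=\E\gamma_a(h-V)$, which is positive exactly when $h>\operatorname{ess\,inf}V$.

\subsection{The transition operator}

Define the contraction $T_a:L^2(m_a)\to L^2(\pi)$ by $T_ag(x)=\E g(U(x)+G_a)$. Its adjoint is $T_a^*f(h)=\E[f(X)\mid H_a=h]$.
As for any two-block Gibbs sampler \cite{lwk}, the transition operator factors as $P_a=T_aT_a^*$.

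An \emph{observable} is a nonconstant $f\in L^2(\pi)$. Let $\rho_f(t)$ be the correlation of $f(x_0)$ and $f(x_t)$ in the stationary chain. Then
\begin{equation}\label{eq:rho}
\rho_f(1)=\Var\big(\E[f(X)\mid H_a]\big)/\Var f .
\end{equation}
Since $H_{a+c}$ is obtained from $H_a$ by adding independent noise, we have $0\preceq P_{a+c}\preceq P_a\preceq I$ as quadratic forms.
Hence $\rho_f(1)$ is nonincreasing in $a$, and $0\le\rho_f(t+1)\le\rho_f(t)$.

We describe the spectrum by the min--max values
\[
\lambda_n(a)=\inf_{\dim W\le n}\ \sup_{f\perp W,\ \|f\|=1}\langle f,P_af\rangle ,\qquad n\ge0 .
\]
Those above the essential spectrum are the eigenvalues of $P_a$ in decreasing order.
We have $\lambda_0(a)=1$ and $\lambda_1(a)=\sup_f\rho_f(1)$, and the spectral gap is $1-\lambda_1(a)$.

\section{Theoretical analysis}

This section states the results. Their proofs are in the Appendix.

\medskip\noindent\textbf{One-step autocorrelation for an arbitrary target} ~
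When $\sigma^2<\infty$, put
\[
\nu_f=\Cov(f(X),V)^2/\Var f\ \in[0,\sigma^2].
\]

\begin{theorem}\label{th:all}
For every target, every observable $f$ and every $a>2$,
\begin{equation}\label{eq:all}
\rho_f(1)\le\frac1{2\Var f}\,\E\Big[(\delta f)^2\min\Big\{1,\frac{(V-V')^2}{4(a-2)}\Big\}\Big].
\end{equation}
In particular, $\rho_f(1)\downarrow0$ as $a\to\infty$.
If $\E[(1+f(X)^2)V^2]<\infty$, then $a\rho_f(1)\to\nu_f$.
\end{theorem}

Taking $D=1$ and $f(x)=x$ gives the conclusion of \cite[Theorem~1]{zhang} whenever $\rho_x(1)$ is defined, with no condition on the derivatives of $U$.

\medskip\noindent\textbf{Uniform decorrelation and the spectrum} ~
Whether the convergence is uniform in $f$ depends on two conditions, one for each tail of the energy. Let $b\ge1$.
\begin{itemize}
\item[(L)] There is $L>0$ such that $\pi(U\le h-L)\le\frac12\pi(U\le h)$ for all sufficiently negative $h$.
\item[(R$_b$)] There is $A<\infty$ such that, for all sufficiently large $h$,
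\[
\int_{U>h}e^{h-U(x)}\,dx\le A\int_{U\le h}(1+h-U(x))^{b-1}\,dx .
\]
\end{itemize}
We call a target \emph{regular} if it satisfies (L) and (R$_b$) for some $b\ge1$.
When $V$ has all moments, let $\beta_n$ be the minimum of $\E q(V)^2$ over monic polynomials $q$ of degree $n$. Thus $\beta_0=1$ and $\beta_1=\sigma^2$.

\begin{theorem}\label{th:main}
Let $\pi$ be any target.
\begin{enumerate}
\item[(i)] For each $b\ge1$, we have $\lambda_1(b)<1$ if and only if {\rm(L)} and {\rm(R$_b$)} hold.
\item[(ii)] If $\pi$ is regular, then $V$ has all moments, and there is $K<\infty$ such that
\begin{equation}\label{eq:uniform}
0\le\rho_f(1)-\frac{\nu_f}{a+\sigma^2}\le\frac K{a^2}
\end{equation}
for all $a>0$ and all observables $f$. Moreover, for each $n\ge1$,
\begin{equation}\label{eq:spectrum}
\lambda_n(a)=\frac{\beta_n}{n!\,a^n}+O(a^{-n-1})\qquad(a\to\infty).
\end{equation}
\item[(iii)] If $\pi$ is not regular, then $\lambda_1(a)=1$ for all $a>0$. For every positive function $\epsilon(a)\to0$, some observable then has $\limsup_{a\to\infty}\rho_f(1)/\epsilon(a)=\infty$.
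\end{enumerate}
\end{theorem}

The worst-case autocorrelation is therefore either identically one or equal to $\sigma^2/a+O(a^{-2})$. No intermediate rate occurs.
In the regular case, $U$ itself is the slowest observable to first order. The spectral gap is then within $K/a^2$ of
\[
\frac a{a+\sigma^2}=\frac{\E\Var(H_a\mid X)}{\Var H_a},
\]
which is the fraction of missing information used as a diagnostic in \cite{betancourt}.

Regularity is easy to check. Condition (L) holds whenever $U$ is bounded below.
Let $\ell(h)$ be the volume of $\{U\le h\}$. The left side of (R$_b$) is at most $\int_0^\infty e^{-s}\ell(h+s)\,ds$.
So (R$_{k+1}$) holds if $\ell(h)=O(h^k)$. This covers every potential with $U(x)\ge c|x|^\alpha-c'$ for some $c,\alpha>0$, however many modes it has.
Likewise, (R$_1$) holds if $\ell(h)\asymp e^{\theta h}$ with $0\le\theta<1$. This covers the multivariate Student distributions.

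\medskip\noindent\textbf{Effective sample size} ~
For $N$ samples, the effective sample size is $\ESS_f=N/(1+2\sum_{t\ge1}\rho_f(t))$. We set it to zero when the series diverges.
The next theorem replaces the uniform ergodicity assumption of \cite{zhang} by a condition that is also necessary.

\begin{theorem}\label{th:ess}
For every target and every observable, $\ESS_f$ is nondecreasing in $a$. It tends to $N$ as $a\to\infty$ if and only if it is positive for some $a$.
For a regular target, $\ESS_f/N=1-2\nu_f/a+O(a^{-2})$, uniformly in $f$.
\end{theorem}

The hypotheses of \cite[Theorem~1]{zhang} alone imply neither a rate nor a positive effective sample size, even for the coordinate $x$.

\begin{proposition}\label{pr:bad}
Let $\epsilon(a)\to0$ as $a\to\infty$. There is a smooth $U:\R\to[0,\infty)$, with $U'$, $U''$ and $U'''$ bounded and $\int(1+x^2)e^{-U}dx<\infty$, such that $\ESS_x=0$ for every $a>0$ and $\rho_x(1)\ge\epsilon(a)$ for all large $a$.
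\end{proposition}

\medskip\noindent\textbf{Case study: log-concave targets} ~
For convex potentials, the dependence on the target can be made explicit.

\begin{theorem}\label{th:lc}
If $U$ is convex on $\R^D$, then the target is regular and \eqref{eq:uniform} holds with $K=K_1(1+\sigma^2)^2$, where $K_1$ is a universal constant. For all real $a\ge1$,
\[
\frac{\sigma^2}{a+\sigma^2}\le\lambda_1(a)\le\frac D{a+D}.
\]
Both inequalities are equalities when $U$ is a norm.
\end{theorem}

At $a=1$ the upper bound is that of \cite{nrs}. Comparing the two sides recovers the known inequality $\sigma^2\le D$ \cite{fmw}.

Some examples illustrate the constants.
For the exponential distribution, $\nu_x=\sigma^2=1$, so the main term in \eqref{eq:uniform} is the exact value $1/(a+1)$ found in \cite{zhang}.
For the Gamma target $U(x)=x-(r-1)\log x$ on $x>0$, with $r\ge1$, the autocorrelation was computed numerically in \cite{zhang}. Here $\Cov(X,V)=1$ and $\Var X=r$, so
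\[
\rho_x(1)=\frac1{ra}+O(a^{-2}).
\]
Finally, write $(k)_n=k(k+1)\cdots(k+n-1)$. If $V$ has density $\gamma_k$, then $\beta_n=n!\,(k)_n$, and \eqref{eq:spectrum} agrees with the classical eigenvalues $(k)_n/(k+a)_n$ \cite{dks}.

\medskip\noindent\textbf{MG-HMC on multimodal targets} ~
An exact Hamiltonian trajectory cannot cross a barrier higher than its energy.
Let $D=1$ and let $U$ be finite and continuous. By \emph{analytic MG-HMC} we mean the chain in which the draw \eqref{eq:step} is restricted to the component of $\{U<H\}$ containing $x_t$. Write $\tilde\rho_f$ for its autocorrelation function.
Zhang et al.\ observed that trapping becomes unlikely for large $a$. Under a moment condition, it does not even change the leading constant.
Let $B$ be the maximum of $U$ between $X$ and $X'$, and let $\Delta=B-\min(V,V')$.

\begin{proposition}\label{pr:hmc}
For every observable, $\rho_f(1)\le\tilde\rho_f(1)\to0$ as $a\to\infty$.
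If $\E[(1+f(X)^2)V^2]$ and $\E[(\delta f)^2\Delta]$ are finite, then $a\tilde\rho_f(1)\to\nu_f$.
\end{proposition}

\section{Conclusion}

Increasing the monomial parameter decorrelates every square-integrable observable of every target.
The convergence is uniform exactly for regular targets, and its speed is then set by the variance of the potential energy.
All of these results concern the exact samplers. They do not address the integration errors that grow with $a$ in practice \cite{zhang,lfr}.
We also leave open the gap criterion at a fixed $a<1$, and whether the upper bound $D/(a+D)$ extends to that range.

\begin{thebibliography}{99}\small
\bibitem{duane} S.~Duane, A.~D. Kennedy, B.~J. Pendleton, and D.~Roweth. Hybrid Monte Carlo. \emph{Physics Letters B}, 195, 1987.
\bibitem{neal11} R.~M. Neal. MCMC using Hamiltonian dynamics. In \emph{Handbook of Markov Chain Monte Carlo}, 2011.
\bibitem{neal03} R.~M. Neal. Slice sampling. \emph{Annals of Statistics}, 31, 2003.
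\bibitem{zhang} Y.~Zhang, X.~Wang, C.~Chen, R.~Henao, K.~Fan, and L.~Carin. Towards unifying Hamiltonian Monte Carlo and slice sampling. In \emph{NIPS}, 2016. arXiv:1602.07800.
\bibitem{rr} G.~O. Roberts and J.~S. Rosenthal. Convergence of slice sampler Markov chains. \emph{Journal of the Royal Statistical Society B}, 61, 1999.
\bibitem{mt} A.~Mira and L.~Tierney. Efficiency and convergence properties of slice samplers. \emph{Scandinavian Journal of Statistics}, 29, 2002.
\bibitem{nrs} V.~Natarovskii, D.~Rudolf, and B.~Sprungk. Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling. \emph{Annals of Applied Probability}, 31, 2021.
\bibitem{rs} D.~Rudolf and P.~Sch\"ar. Dimension-independent spectral gap of polar slice sampling. arXiv:2305.03685.
\bibitem{schar} P.~Sch\"ar. Wasserstein contraction and spectral gap of slice sampling revisited. arXiv:2305.16984.
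\bibitem{hasen} M.~Hasenpflug. Wasserstein de-initialization for Markov chains. arXiv:2610.10234.
\bibitem{betancourt} M.~Betancourt. Diagnosing suboptimal cotangent disintegrations in Hamiltonian Monte Carlo. arXiv:1604.00695.
\bibitem{lfr} S.~Livingstone, M.~F. Faulkner, and G.~O. Roberts. Kinetic energy choice in Hamiltonian/hybrid Monte Carlo. \emph{Biometrika}, 106, 2019.
\bibitem{lwk} J.~S. Liu, W.~H. Wong, and A.~Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika}, 81, 1994.
\bibitem{bdk} W.~Bryc, A.~Dembo, and A.~Kagan. On the maximum correlation coefficient. \emph{Teoriya Veroyatnostei i ee Primeneniya}, 49, 2004.
\bibitem{dks} P.~Diaconis, K.~Khare, and L.~Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. \emph{Statistical Science}, 23, 2008.
\bibitem{ko} B.~Klartag and O.~Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427.
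\bibitem{jb} O.~Johnson and A.~Barron. Fisher information inequalities and the central limit theorem. \emph{Probability Theory and Related Fields}, 129, 2004.
\bibitem{johnson} O.~Johnson. Maximal correlation and the rate of Fisher information convergence in the central limit theorem. arXiv:1905.11913.
\bibitem{fmw} M.~Fradelizi, M.~Madiman, and L.~Wang. Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}, 2016.
\bibitem{bhatt} A.~Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a}, 8, 1946.
\bibitem{ej} B.~Efron and I.~M. Johnstone. Fisher's information in terms of the hazard rate. \emph{Annals of Statistics}, 18, 1990.
\bibitem{borell} C.~Borell. Convex set functions in $d$-space. \emph{Periodica Mathematica Hungarica}, 6, 1975.
\bibitem{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{Journal of Functional Analysis}, 22, 1976.
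\bibitem{bobkov} S.~G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Annals of Probability}, 27, 1999.
\end{thebibliography}

\appendix

\section{Scores of the Gamma distribution}

On $(0,\infty)$ let $s_j=(-1)^j\gamma_c^{(j)}/\gamma_c$. For $c>j+k$ put $J_{jk}(c)=\E[s_j(G_c)s_k(G_c)]$. These are the entries of Bhattacharyya's information matrix \cite{bhatt}.

\begin{lemma}\label{le:J}
We have $J_{11}(c)=1/(c-2)$. For fixed $n\ge1$, uniformly in $c\ge2n+2$,
\[
J_{nn}(c)=n!\,c^{-n}+O(c^{-n-1}),\qquad J_{n,n+1}(c)=O(c^{-n-1}).
\]
\end{lemma}

\begin{proof}
From $\gamma_c'=\gamma_{c-1}-\gamma_c$ we get $s_j\gamma_c=\sum_{i=0}^j(-1)^i\binom ji\gamma_{c-i}$. For $c>i+l$, Gauss's hypergeometric summation gives
\[
\int_0^\infty\frac{\gamma_{c-i}\gamma_{c-l}}{\gamma_c}
=\frac{\Gamma(c)\Gamma(c-i-l)}{\Gamma(c-i)\Gamma(c-l)}
=\sum_{r\ge0}\frac{(i)_r(l)_r}{r!\,(c)_r}.
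\]
The first equality yields $J_{11}=\frac{c-1}{c-2}-1$. The second yields
\[
J_{jk}(c)=\sum_{r\ge0}\frac{d_{jr}d_{kr}}{r!\,(c)_r},\qquad d_{jr}=\sum_{i=0}^j(-1)^i\binom ji(i)_r .
\]
Up to sign, $d_{jr}$ is a $j$th difference of a monic polynomial of degree $r$. So $d_{jr}=0$ for $r<j$, and $|d_{jj}|=j!$.
The series for $J_{nn}$ and $J_{n,n+1}$ converge absolutely at $c_0=2n+2$. For $c\ge c_0$ and $r\ge n+1$ we have $(c_0)_r/(c)_r\le(c_0)_{n+1}/(c)_{n+1}$.
Hence the terms with $r\ge n+1$ sum to $O(c^{-n-1})$. The only other nonzero term is $n!/(c)_n$, in $J_{nn}$.
\end{proof}

\section{Proofs of Theorem \ref{th:all} and Proposition \ref{pr:hmc}}

Put $p_v(h)=\gamma_a(h-v)$. With respect to $\pi$, the transition density of the MG-SS is $k_a(U(x),U(x'))$, where
\[
k_a(v,w)=\int_{m_a>0}\frac{p_vp_w}{m_a}\,dh>0,\qquad v,w\ge\operatorname{ess\,inf}V .
\]
Note that $p_v$ and $p_w$ vanish wherever $m_a$ does. The Dirichlet form of the chain is
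\begin{equation}\label{eq:dirichlet}
\cE_a(f):=\langle f,(I-P_a)f\rangle=\tfrac12\E[(\delta f)^2k_a(V,V')].
\end{equation}
Since $\Var f=\frac12\E(\delta f)^2$, it follows that
\begin{equation}\label{eq:pair}
\rho_f(1)\Var f=\tfrac12\E\big[(\delta f)^2(1-k_a(V,V'))\big].
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:all}]
Let $a>2$ and $d=(\sqrt{p_v}-\sqrt{p_w})^2$.
For any affine function $\zeta$ of $h$, we have $p_vp_w/m_a\ge2\zeta\sqrt{p_vp_w}-\zeta^2m_a$. Integrating gives
\begin{equation}\label{eq:test}
k_a(v,w)\ge\int\zeta\,(p_v+p_w)-\int\zeta^2m_a-\int\zeta d .
\end{equation}
The function $\sqrt{\gamma_a}$ is absolutely continuous on $\R$, and its derivative has squared $L^2$ norm $J_{11}(a)/4$. Therefore
\[
\int d\le\frac{(v-w)^2}{4(a-2)}.
\]
Taking $\zeta=1$ in \eqref{eq:test}, we obtain
\begin{equation}\label{eq:klow}
1-k_a(v,w)\le\min\Big\{1,\frac{(v-w)^2}{4(a-2)}\Big\}.
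\end{equation}
With \eqref{eq:pair} this proves \eqref{eq:all}. Dominated convergence then gives $\rho_f(1)\to0$.

Now assume the moment condition. Adding a constant to $U$ does not change the chain, so let $\E V=0$.
Fix $v$ and $w$, and take $\zeta(h)=1+\theta(h-a)$ with $\theta=(v+w)/(2a)$. Then
\[
\int\zeta\,(p_v+p_w)=2+\theta(v+w),\qquad\int\zeta^2m_a=1+\theta^2(a+\sigma^2).
\]
By H\"older's inequality and $d\le p_v+p_w$,
\[
\int|h-a|\,d\le\Big(\int d\Big)^{3/4}\Big(\int(h-a)^4(p_v+p_w)\Big)^{1/4}=O(a^{-1/4}).
\]
So \eqref{eq:test} gives
\[
k_a(v,w)\ge1+\frac{(v+w)^2-(v-w)^2}{4a}-O(a^{-5/4}),
\]
and hence $\limsup_{a\to\infty}a(1-k_a(v,w))\le-vw$.
For $a\ge3$, \eqref{eq:klow} gives $a(1-k_a(v,w))\le(v-w)^2$, and $(\delta f)^2(V-V')^2$ is integrable. The reverse Fatou lemma applied to \eqref{eq:pair} yields
\[
\limsup_{a\to\infty}a\rho_f(1)\Var f\le-\tfrac12\E[(\delta f)^2VV']=\Cov(f(X),V)^2 .
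\]
Conversely, $\Cov(f(X),V)=\Cov(\E[f(X)\mid H_a],H_a)$. By \eqref{eq:rho} and Cauchy--Schwarz, $\rho_f(1)\ge\nu_f/(a+\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:hmc}]
This chain resamples $X$ given both $H_a$ and the component of $\{U<H_a\}$ containing $X$. Formula \eqref{eq:rho} holds with this finer conditioning, so $\tilde\rho_f(1)\ge\rho_f(1)$.

Two points lie in the same component of $\{U<h\}$ exactly when $h>B$. Restricting to a component can only decrease the normalizing constant $m_a(h)$.
So the transition density $\tilde k_a$ is at least $\int_{h>B}p_vp_w/m_a$. Consequently \eqref{eq:test} holds for $\tilde k_a$ after we subtract the error
\[
\int_{h\le B}|\zeta|\,(p_v+p_w)
\]
from its right side.

For $\zeta=1$, the error is at most $2\Prob(G_a\le\Delta)\le2\Delta\,\E G_a^{-1}=2\Delta/(a-1)$, where the pair of points is held fixed.
Thus $\limsup(1-\tilde k_a)\le0$, and $a(1-\tilde k_a)\le(v-w)^2+3\Delta$ for $a\ge3$.
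The second choice of $\zeta$ is bounded on $[\min(v,w),B]$ uniformly in $a\ge3$. Its error is therefore $O(\Delta^a/\Gamma(a+1))=o(1/a)$, so again $\limsup a(1-\tilde k_a)\le-vw$.
Identity \eqref{eq:pair} holds for $\tilde\rho_f$ and $\tilde k_a$, and $1-\tilde k_a\le1$. Both limits now follow from the reverse Fatou lemma and $\tilde\rho_f(1)\ge\rho_f(1)$.
\end{proof}

\section{The spectral gap criterion}

Let $F$ and $F_b$ be the distribution functions of $V$ and $H_b$. The next lemma contains Theorem~\ref{th:main}(i).

\begin{lemma}\label{le:gap}
For $b\ge1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\lambda_1(b)<1$.
\item[(b)] There is $\kappa<\infty$ with $F_b(1-F_b)\le\kappa m_b$ on $\R$.
\item[(c)] There is $C<\infty$ with $\Var\psi(H_b)\le C\,\E\psi'(H_b)^2$ for all locally Lipschitz $\psi$.
\item[(d)] Conditions {\rm(L)} and {\rm(R$_b$)} hold.
\end{enumerate}
\end{lemma}

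\begin{proof}
The operators $T_b$ and $T_b^*$ have the same norm on centered functions. Hence
\begin{equation}\label{eq:dualgap}
1-\lambda_1(b)=\inf_g\frac{\E\Var(g(H_b)\mid V)}{\Var g(H_b)}.
\end{equation}
The infimum is over nonconstant $g\in L^2(m_b)$. By density, we may restrict it to $g\in C_c^\infty(\R)$.

\emph{(a)$\Rightarrow$(b).}
The ratio $\Prob(G_b\le s)\Prob(G_b>s)/\gamma_b(s)$ is continuous on $(0,\infty)$ and bounded near both ends. Let $\kappa_0$ be its supremum.
For $g=\mathbf 1_{(h,\infty)}$, the numerator in \eqref{eq:dualgap} is at most $\kappa_0m_b(h)$. The denominator is $F_b(h)(1-F_b(h))$.

\emph{(b)$\Rightarrow$(c).}
This is Cheeger's argument. By (b), $\min(F_b,1-F_b)\le2\kappa m_b$. If $\psi$ is bounded and vanishes at the median of $H_b$, then, with norms in $L^2(m_b)$,
\[
\|\psi\|^2\le\int|(\psi^2)'|\min(F_b,1-F_b)\le4\kappa\|\psi\|\,\|\psi'\| .
\]
Truncation gives (c) with $C=16\kappa^2$.

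\emph{(c)$\Rightarrow$(a).}
For $g\in C_c^\infty(\R)$, put $\psi(h)=\E g(h+G_1)$. Then $g=\psi-\psi'$, so $g^2=\psi^2-(\psi^2)'+\psi'^2$. Integration by parts gives
\[
\Var g(h+G_1)=\E\psi'(h+G_1)^2 ,
\]
which is the exponential case of an identity of Efron and Johnstone \cite{ej}.
Write $H_b=V+G_{b-1}+G_1$ with independent summands, where $G_0=0$. Conditioning on $G_{b-1}$ as well as $V$ shows that $\E\Var(g(H_b)\mid V)\ge\|\psi'\|^2$.
On the other hand, (c) and $g=\psi-\psi'$ give $\Var g(H_b)\le(1+\sqrt C)^2\|\psi'\|^2$. Now apply \eqref{eq:dualgap}.

For the remaining implications, put
\[
r(h)=\E[\mathbf 1_{V\le h}(1+h-V)^{b-1}e^{V-h}].
\]
Condition (R$_b$) says that $1-F(h)\le Ar(h)$ for large $h$. Also,
\begin{equation}\label{eq:r}
\Gamma(b)\,m_b(h)\le r(h)\le e\,\Gamma(b)\,m_b(h+1).
\end{equation}

\emph{(b)$\Rightarrow$(d).}
Above the median of $H_b$ we have $1-F\le1-F_b\le2\kappa m_b$. With \eqref{eq:r} this gives (R$_b$).
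Below the median we have $F_b\le2\kappa m_b$, so $e^{-h/(2\kappa)}F_b(h)$ is nondecreasing there. For such $h$ and any $L\ge1$,
\[
\Prob(G_b\le1)F(h-L)\le F_b(h-L+1)\le e^{-(L-1)/(2\kappa)}F_b(h)\le e^{-(L-1)/(2\kappa)}F(h).
\]
Taking $L$ large gives (L).

\emph{(d)$\Rightarrow$(b).}
There is $A'$ with $\Prob(G_b>s)\le A'(1+s)^{b-1}e^{-s}$ for $s\ge0$. Hence, for large $h$,
\[
1-F_b(h+1)\le1-F_b(h)\le1-F(h)+A'r(h)\le(A+A')\,e\,\Gamma(b)\,m_b(h+1).
\]
This proves (b) on a half-line $[h_1,\infty)$.

Suppose the inequality in (L) holds for $h\le h_0$, where $h_0\le h_1$. After replacing $L$ by $L+h_1-h_0$, it holds for all $h\le h_1$.
Since $F_b(h)=\E F(h-G_b)$, we also have $F_b(h-L)\le F_b(h)/2$ for $h\le h_1$.
Finally, $e^hm_b(h)$ is nondecreasing because $b\ge1$. Therefore
\[
F_b(h)\le2\int_{h-L}^hm_b\le2e^Lm_b(h)\qquad(h\le h_1).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:main}(ii) and (iii)}\label{app:main}

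Let the target be regular, and fix $b$ and $C$ as in Lemma~\ref{le:gap}(c).
By part (b) of that lemma, both tails of $H_b$ decay exponentially. So $V=H_b-G_b$ has all moments.

Let $\Pi_n$ be the orthogonal projection of $L^2(\pi)$ onto the polynomials in $U$ of degree less than $n$. Put $\mu_n(a)=\|(I-\Pi_n)T_a\|^2$.
Since $\Pi_n$ has rank at most $n$, we have $\lambda_n(a)\le\mu_n(a)$.

\medskip\noindent\textbf{Upper bound in \eqref{eq:spectrum}} ~
Fix $n\ge1$ and let $c=a-b\ge2n+4$. All $J_{jk}$ below are evaluated at $c$.
Take $g\in C_c^\infty(\R)$ with $\E g(H_a)^2=1$. Such functions are dense in the unit sphere of $L^2(m_a)$.
Put $\psi(h)=\E g(h+G_c)$, so that $T_ag=T_b\psi$. Integration by parts gives
\[
\psi^{(j)}(h)=\E[g(h+G_c)s_j(G_c)],\qquad1\le j\le n+1 .
\]
With norms in $L^2(m_b)$, we claim that for all $\alpha_0,\alpha_1\ge0$,
\begin{equation}\label{eq:bhatt}
\big(\alpha_0\|\psi^{(n)}\|+\alpha_1\|\psi^{(n+1)}\|\big)^2
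\le\alpha_0^2J_{nn}+2\alpha_0\alpha_1|J_{n,n+1}|+\alpha_1^2J_{n+1,n+1}.
\end{equation}
Indeed, choose unit vectors $u_0,u_1\in L^2(m_b)$ with $\langle u_i,\psi^{(n+i)}\rangle=\|\psi^{(n+i)}\|$. The sum in parentheses equals
\[
\E\Big[g(H_b+G_c)\big(\alpha_0u_0(H_b)s_n(G_c)+\alpha_1u_1(H_b)s_{n+1}(G_c)\big)\Big],
\]
with $H_b$ and $G_c$ independent. Cauchy--Schwarz and $|\langle u_0,u_1\rangle|\le1$ give \eqref{eq:bhatt}.

Let $q$ be the polynomial of degree at most $n$ with $\E(\psi-q)^{(j)}(H_b)=0$ for $0\le j\le n$. These equations are triangular, and the coefficient of $h^n$ in $q$ is $\E\psi^{(n)}(H_b)/n!$.
Applying Lemma~\ref{le:gap}(c) to each $(\psi-q)^{(j)}$ in turn gives
\[
\|\psi-q\|\le C^{(n+1)/2}\|\psi^{(n+1)}\| .
\]
The function $T_bq$ is a polynomial in $U$ of degree at most $n$, with the same coefficient in degree $n$ as $q$. Also, $\|(I-\Pi_n)U^n\|^2=\beta_n$ and $T_b$ is a contraction. Therefore
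\begin{align*}
\|(I-\Pi_n)T_ag\|&\le\frac{\sqrt{\beta_n}}{n!}\|\psi^{(n)}\|+C^{(n+1)/2}\|\psi^{(n+1)}\|,\\
\|(I-\Pi_{n+1})T_ag\|&\le C^{(n+1)/2}\|\psi^{(n+1)}\| .
\end{align*}
By \eqref{eq:bhatt}, these imply
\begin{align}
\mu_n(a)&\le\frac{\beta_n}{n!^2}J_{nn}+\frac{2\sqrt{\beta_n}}{n!}C^{(n+1)/2}|J_{n,n+1}|+C^{n+1}J_{n+1,n+1},\label{eq:mu}\\
\mu_{n+1}(a)&\le C^{n+1}J_{n+1,n+1}.\label{eq:munext}
\end{align}
Lemma~\ref{le:J} and \eqref{eq:mu} give $\lambda_n(a)\le\beta_n/(n!\,a^n)+O(a^{-n-1})$.

\medskip\noindent\textbf{Lower bound in \eqref{eq:spectrum}} ~
There is nothing to prove if $\beta_n=0$. Otherwise $\beta_j>0$ for all $j\le n$.
Let $e_0,\dots,e_n\in L^2(\pi)$ be the orthonormal polynomials in $U$. Let $q_0,\dots,q_n$ be the orthonormal polynomials for $m_a$.
Their leading coefficients are $\beta_j^{-1/2}$ and $\tilde\beta_j^{-1/2}$, where $\tilde\beta_j$ is defined like $\beta_j$ with $H_a$ in place of $V$.

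The matrix $M_{ij}=\langle e_i,T_aq_j\rangle$ is triangular, with diagonal entries $(\beta_j/\tilde\beta_j)^{1/2}$.
By Bessel's inequality, $MM^\top\preceq(\langle e_i,P_ae_j\rangle)_{i,j}$.
By the min--max principle, the ordered eigenvalues of the last matrix are at most $\lambda_0(a),\dots,\lambda_n(a)$. Taking determinants gives
\begin{equation}\label{eq:det}
\prod_{j=1}^n\lambda_j(a)\ge\prod_{j=1}^n\beta_j/\tilde\beta_j .
\end{equation}

The cumulants of $H_a$ are affine functions of $a$, and $\Var H_a=a+\sigma^2$. So each even moment of $Y=(H_a-\E H_a)/\sqrt a$ differs from the standard normal moment by $O(1/a)$.
The monic Hermite polynomial $\mathrm{He}_j$ has an even square, with standard normal mean $j!$. Hence
\[
\tilde\beta_j\le a^j\,\E\,\mathrm{He}_j(Y)^2=j!\,a^j(1+O(1/a)).
\]
Insert this in \eqref{eq:det} and divide by the upper bounds for $\lambda_1(a),\dots,\lambda_{n-1}(a)$. The result is $\lambda_n(a)\ge(1-O(1/a))\,\beta_n/(n!\,a^n)$.

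\medskip\noindent\textbf{The uniform estimate \eqref{eq:uniform}} ~
Let $Q$ be the projection of $L^2(m_a)$ onto the orthogonal complement of the affine functions. For centered $f$ of norm one,
\[
\rho_f(1)=\|T_a^*f\|^2=\frac{\nu_f}{a+\sigma^2}+\|QT_a^*f\|^2 .
\]
This gives the lower bound.
Write $f=\alpha e_1+f^\perp$ with $e_1=(U-\E V)/\sigma$ and $\Pi_2f^\perp=0$. If $\sigma=0$, omit the first term.
The last display, applied to $e_1$, and the definition of $\mu_2$ give
\[
\|QT_a^*e_1\|^2\le\lambda_1(a)-\frac{\sigma^2}{a+\sigma^2},\qquad\|QT_a^*f^\perp\|^2\le\mu_2(a)\|f^\perp\|^2 .
\]
Since $\alpha^2+\|f^\perp\|^2=1$, the triangle and Cauchy--Schwarz inequalities yield
\[
\|QT_a^*f\|^2\le\lambda_1(a)-\frac{\sigma^2}{a+\sigma^2}+\mu_2(a).
\]
Let $a\ge2b+6$. Using \eqref{eq:mu} and \eqref{eq:munext} with $n=1$, we get
\[
\|QT_a^*f\|^2\le\frac{\sigma^2(\sigma^2+b+2)}{(a-b-2)(a+\sigma^2)}+2\sigma C|J_{12}|+2C^2J_{22}.
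\]
Here $a-b-2\ge a/2$ and $C\ge\Var H_b=b+\sigma^2\ge1$. By Lemma~\ref{le:J}, the right side is at most $K_0C^2/a^2$ for a universal constant $K_0$, which we take to be at least $64$.
For $a<2b+6\le8C$, the same bound follows from $\|QT_a^*f\|\le1$. Thus \eqref{eq:uniform} holds with $K=K_0C^2$.

\medskip\noindent\textbf{Targets that are not regular} ~
If $\lambda_1(a)<1$ for some $a$, then $\lambda_1(\max(a,1))<1$ by monotonicity, and the target is regular by part (i).
So for a target that is not regular, every $T_a^*$ has norm one on centered functions.
The operators $\epsilon(j)^{-1/2}T_j^*$, $j=1,2,\dots$, then have unbounded norms on that space. The uniform boundedness principle supplies the required $f$. \qed

\section{Proofs of Theorem \ref{th:ess} and Proposition \ref{pr:bad}}

Let $f$ be centered with norm one, and put $\tau_a=\sum_{t\ge0}\langle f,P_a^tf\rangle\in[1,\infty]$. Then $\ESS_f=N/(2\tau_a-1)$. The spectral theorem gives
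\[
\tau_a=\sup_{g\in L^2(\pi)}\{2\langle f,g\rangle-\cE_a(g)\}.
\]
When $\tau_a$ is finite, rescaling $g$ shows that
\begin{equation}\label{eq:dual}
\langle f,g\rangle^2\le\tau_a\,\cE_a(g)\qquad\text{for all }g\in L^2(\pi).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:ess}]
The form $\cE_a$ is nondecreasing in $a$, so $\tau_a$ is nonincreasing. Let $\tau\ge1$ be its limit. Suppose $\tau_b<\infty$ for some $b>0$. We must show that $\tau=1$.

For integers $j\ge b$, choose $g_j$ with
\[
2\langle f,g_j\rangle-\cE_j(g_j)\ge\tau-1/j\ge0 .
\]
Since $\cE_b\le\cE_j$, inequality \eqref{eq:dual} gives $\cE_b(g_j)\le4\tau_b$. By \eqref{eq:dirichlet}, the differences $\delta g_j$ are bounded in $L^2(k_b\,\pi\otimes\pi)$.
By weak compactness and Mazur's lemma, there are finite convex combinations $u_j$ of $\{g_i:i\ge j\}$ such that $\delta u_j$ converges in that space. After passing to a subsequence, it also converges almost everywhere.
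Since $k_b>0$, Fubini's theorem shows that the limit is $\delta g$ for a finite measurable function $g$.
By \eqref{eq:dual}, the numbers $\langle f,u_j\rangle$ converge to a limit $z$.

Convexity and monotonicity of the forms give $\cE_a(u_j)\le2\langle f,u_j\rangle-\tau+1/j$ for $j\ge a$.
Apply Fatou's lemma in \eqref{eq:dirichlet}, first as $j\to\infty$ and then as $a\to\infty$. Since $\liminf_ak_a\ge1$ by \eqref{eq:klow}, we obtain
\[
\tfrac12\E(\delta g)^2\le2z-\tau .
\]
In particular, $g\in L^2(\pi)$. Now $\cE_b(u_j-g)\to0$ and \eqref{eq:dual} give $z=\langle f,g\rangle$. Therefore $\tau\le2\langle f,g\rangle-\Var g\le1$.

For a regular target, $\sum_{t\ge2}\rho_f(t)\le\lambda_1(a)^2/(1-\lambda_1(a))=O(a^{-2})$. The expansion follows from \eqref{eq:uniform} and $\nu_f\le\sigma^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:bad}]
Choose $1\le a_0<a_1<\cdots\to\infty$ with $\epsilon(a)\le4^{-n}$ for $a\ge a_{n-1}$.
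We define levels $v_n$ recursively from $v_0=0$. For $n\ge1$ write
\[
L_n=(2^{-n}e^{v_n})^{1/3},\qquad S_n=\sum_{1\le j<n}(L_j+2).
\]
Take $v_n$ so large that
\[
v_n>2v_{n-1}+1,\qquad S_n+4\le v_n\le\frac{L_n}2,\qquad
2^{a_n}e^{-v_n/2}+\frac{5(2v_n)^{a_n}}{L_n}\le e^{-v_n/4}.
\]
In particular, $v_n\ge2^n$.

Let $U_0(x)=|x|$ for $x\le0$. On $[0,\infty)$, let $U_0$ rise continuously with slope one, except that it stays at each level $v_n$, $n\ge1$, on an interval of length $L_n+2$. This interval lies in $[0,2L_n]$.
Let $U$ be the convolution of $U_0$ with a smooth probability density supported in $[-1,1]$.
Then $U\ge0$, $|U-U_0|\le1$, and each derivative of $U$ is bounded. Also, $U=v_n$ on an interval $I_n\subset[0,\infty)$ of length $L_n$.
The $n$th plateau and the ramp after it contribute $O(L_n^3e^{-v_n})=O(2^{-n})$ to $\int(1+x^2)e^{-U}dx$. So this integral is finite.

Let $1\le a\le a_n$, and let $\eta_n$ be the probability of leaving $I_n$ in one step from a point of $I_n$.
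If $G_a\le v_n$, then $H\le2v_n$, and $\{U<H\}\setminus I_n$ has length at most $4v_n+S_n+4\le5v_n$.
The weight in \eqref{eq:step} is at most $(2v_n)^{a-1}$ on that set, and equals $G_a^{a-1}$ on $I_n$.
Since $\E e^{G_a/2}=2^a$ and $\E G_a^{1-a}=1/\Gamma(a)\le2$,
\[
\eta_n\le2^ae^{-v_n/2}+5(2v_n)^a/L_n\le e^{-v_n/4}.
\]

Let $f$ be the coordinate $x$, centered and normalized, and put $g_n=\mathbf 1_{I_n}/\sqrt{\pi(I_n)}$. Then $\|g_n\|=1$ and $\cE_a(g_n)=\eta_n$.
The midpoint of $I_n$ is at least $L_n/2$, and $\pi(I_n)=L_ne^{-v_n}/Z$. So there is $c>0$ with $\langle f,g_n\rangle\ge c\,2^{-n/2}$ for large $n$.

For fixed $a\ge1$, it follows that $\langle f,g_n\rangle^2/\cE_a(g_n)\to\infty$. By \eqref{eq:dual}, $\tau_a=\infty$. Monotonicity extends this to $a<1$.

Finally, for large $n$ and $a_{n-1}\le a\le a_n$, Cauchy--Schwarz for the forms $P_a$ and $I-P_a$ gives
\[
\sqrt{\rho_x(1)}\ge\langle f,P_ag_n\rangle\ge\langle f,g_n\rangle-\sqrt{\eta_n}\ge\tfrac c2\,2^{-n/2}\ge2^{-n}.
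\]
Hence $\rho_x(1)\ge\epsilon(a)$.
\end{proof}

\section{Proof of Theorem \ref{th:lc}}

We use two published results.
\begin{itemize}
\item (Borell \cite{borell}; Brascamp and Lieb \cite{bl}.) Let $u$ be positive and concave on a convex set $\Omega\subset\R^D\times\R$, and let $s\ge0$. Then the function
\[
h\mapsto\Big(\int_{\{x:(x,h)\in\Omega\}}u(x,h)^s\,dx\Big)^{1/(D+s)}
\]
is concave on any interval where it is positive and finite.
\item (Bobkov \cite{bobkov}.) A log-concave density on $\R$ satisfies the Poincar\'e inequality with constant at most $12$ times its variance.
\end{itemize}

Put $W_s(h)=\int_{U<h}(h-U(x))^s\,dx$. It is finite because $e^{-U}$ is integrable. By convexity of $U$, it is positive on $(\inf U,\infty)$.
The first result shows that $W_s^{1/(D+s)}$ is concave there.

In particular, $m_1(h)=e^{-h}W_0(h)/Z$ is log-concave. Thus $\sigma^2<\infty$, and Lemma~\ref{le:gap}(c) holds with $b=1$ and $C=12(1+\sigma^2)$.
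The target is therefore regular, and Appendix~\ref{app:main} gives $K=144K_0(1+\sigma^2)^2$.
The lower bound on $\lambda_1(a)$ is \eqref{eq:uniform} with $f=U$, and is trivial if $\sigma=0$.

For the upper bound we use a contraction argument, as in \cite{nrs}, with distance measured in energy.
Let $a\ge1$, $\theta=D/(D+a)$ and $w=W_a^{1/(D+a)}$. The derivative $W_a'=aW_{a-1}$ is positive and continuous on $(\inf U,\infty)$, so
\[
M(h):=\E[V\mid H_a=h]=h-\frac{W_a(h)}{W_{a-1}(h)}=h-\frac a{D+a}\,\frac{w(h)}{w'(h)}.
\]
For $\inf U<h_1<h_2$, concavity of $w$ gives
\[
\frac{w(h_2)}{w'(h_2)}-\frac{w(h_1)}{w'(h_1)}\ge\frac{w(h_2)-w(h_1)}{w'(h_2)}\ge h_2-h_1 .
\]
Hence $M(h_2)-M(h_1)\le\theta(h_2-h_1)$.

The law of $V$ given $H_a=h_1$ has a density with respect to its law given $H_a=h_2$. This density is proportional to
\[
\mathbf 1_{v<h_1}\Big(\frac{h_1-v}{h_2-v}\Big)^{a-1},
\]
which is nonincreasing in $v$. So the two laws are stochastically ordered, and their monotone coupling has mean distance $M(h_2)-M(h_1)$.
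It follows that $T_a^*$ maps a $1$-Lipschitz function of $U$ to a $\theta$-Lipschitz function of $h$. The operator $T_a$ does not increase Lipschitz constants.

Thus, if $f$ is a centered $1$-Lipschitz function of $U$, then $\|P_a^tf\|\le\theta^t\sigma$ for all $t$. Its spectral measure is therefore supported in $[0,\theta]$.
Multiples of such functions are dense among the centered square-integrable functions of $U$. Moreover, $P_a$ vanishes on the orthogonal complement of the functions of $U$. Hence $\lambda_1(a)\le\theta$.

If $U$ is a norm, then $V$ has density $\gamma_D$. So $\sigma^2=D$, and the two bounds coincide. \qed

\end{document}
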